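# On Polynomial-Time Prediction for Nonparametric Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the autoregression $y_t=f(y_{t-1},\dots,y_{t-d})+e_t$, with $f$ in the Barron class of radius $L$, can be predicted in time polynomial in both the sample size $N$ and the order $d$. Under the standard Ring-LWE assumption it cannot. For every polynomial sample size and every noise level, each polynomial-time predictor has worst-case risk at least $L^2/2-o(1)$, whereas predicting zero costs at most $L^2$.

The obstacle is purely computational. The hard processes are stationary, mix in time $d^{1+o(1)}$, and can be identified from $O(d\ln d)$ observations. The proof rests on a hardness theorem for learning with errors whose samples are the successive windows of one long sequence.

## 1 Introduction

We study the cost of predicting $y_{N+1}$ from $y_{-d+1},\dots,y_N$ in the model

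$$y_t=f(Y_{t-1})+e_t,\qquad Y_t=(y_t,\dots,y_{t-d+1})^T. \tag{1}$$

Here $f:\mathbf R^d\to\mathbf R$ is bounded and unknown, and the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The chain $(Y_t)$ satisfies Doeblin's condition, and we take it to be stationary. The mean squared error of a predictor $\widehat f_N$ is $\sigma^2$ plus its *risk*

$$E\big(\widehat f_N-f(Y_N)\big)^2 .$$

### 1.1 Barron's class

Juditsky and Delyon [11] consider the following version of the class introduced in [1].

**Definition 1** *The class $\mathcal F_N^d(L,\nu)$ consists of the real functions $f(x)=\int e^{\mathrm i\omega^Tx}\widehat F(d\omega)$ such that*

$$\int|\widehat F(d\omega)|\le L,\qquad \int_{|\omega|>\rho}|\widehat F(d\omega)|\le N^\nu/\rho\quad\text{for all }\rho>0 .$$

They show that mirror descent attains a risk of order $\sqrt{\ln N/N}$ on this class, and they give a matching lower bound. The exponent of this rate does not depend on $d$. The running time is polynomial in $N$, but its exponent does depend on $d$, because the algorithm works on a grid of $N^{O(d)}$ frequencies. The recent analysis of mirror descent for autoregression in [6] also uses an explicit dictionary.

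Can the order be removed from the exponent of the running time as well? We show that it cannot, even if one gives up the rate and asks only for a risk below $L^2/2$ by a fixed margin.

The closest earlier result concerns independent data. Song, Zadik and Bruna [17] proved that a noisy cosine of a linear form is hard to learn from independent Gaussian inputs. Their proof uses the continuous version of learning with errors (LWE) [3]; see also [9]. For sequences, computational lower bounds are known for hidden Markov models [10, 16] and for dynamical systems built from a pseudorandom generator [5, Proposition E.2]. In those settings a hidden state or an unrestricted transition map is available to organize the computation.

Model (1) has no hidden state. Its consecutive regressors share $d-1$ entries, and each response becomes part of the next $d$ regressors. Dependence between consecutive inputs can help a learner, as it does for random walks on the cube [4]. One could try to embed independent hard samples in disjoint windows, but then only a vanishing fraction of the times would carry any signal. A lower bound of constant order has to deal with overlapping windows.

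Section 2 gives the hardness result for overlapping windows. In Section 3 we apply it to (1) and show that the resulting processes are statistically easy. The proofs are in Section 4.

## 2 A noisy filter modulo one

The result of this section does not involve autoregression and may be useful elsewhere.

Let $\mathbf T=\mathbf R/\mathbf Z$, and let $n\to\infty$ through the powers of two. We use the following terms.

- *Efficient* means computable by randomized circuits of polynomial size.
- *Negligible* means $O(n^{-a})$ for every $a$.
- Two random objects are *indistinguishable* if the acceptance probabilities of each efficient test on them differ negligibly.

Algorithms read real numbers to polynomially many digits. Our reductions use linear algebra, Gaussian sampling and rejection sampling, which can be carried out with negligible error. As is customary, we describe them in exact arithmetic.

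Put $\mathcal R_q=\mathbf Z_q[X]/(X^n+1)$ and identify its elements with their coefficient vectors.

**Assumption 1 (Ring-LWE).** For each integer $C\ge1$ there is a polynomially bounded modulus $q=q(n)$ with the following property. Let $r,a_1,a_2,\dots$ be uniform on $\mathcal R_q$ and let $\epsilon_i\sim\mathcal N(0,n^{-2C}I_n)$, all independent. Then the pairs

$$(a_i,\ a_ir/q+\epsilon_i \bmod 1),\qquad i=1,\dots,n^C,$$

are indistinguishable from independent uniform elements of $\mathcal R_q\times\mathbf T^n$.

By the reduction of Lyubashevsky, Peikert and Regev [14], this holds if the shortest vector problem on ideal lattices of $\mathbf Z[X]/(X^n+1)$ is, in the worst case, hard for quantum circuits to approximate within polynomial factors.

Fix an integer $\kappa\ge1$ and set

$$P=n^\kappa,\qquad m=nP,\qquad \ell=\frac{mP}4=\frac14\,m^{2-1/(\kappa+1)},\qquad \beta=\frac1m,\qquad B=m^5 .$$

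Let $q$ be the modulus of Assumption 1 for $C=8(\kappa+1)$. Fix an integer $k$ such that $m^k\ge q^2m^6$ for all large $n$. Denote by $\mathcal W$ the set of the $m^{km}$ vectors $w\in\mathbf Z^m$ of the form

$$w_j=\sum_{c=1}^k s_{c,j}B^{c-1},\qquad s\in\{1,\dots,m\}^{k\times m}. \tag{2}$$

A *record* of the filter $w$ consists of independent uniform inputs $u_0,\dots,u_{\ell-1}\in\mathbf T$ and the outputs

$$b_t=\sum_{j=1}^m w_ju_{t-j}+\beta\xi_t \bmod 1,\qquad m\le t<\ell, \tag{3}$$

where the $\xi_t$ are independent standard normal variables.

**Theorem 1** *Suppose that Assumption 1 holds. Let $w$ be uniform on $\mathcal W$ and let $T$ be polynomially bounded. Then $T$ independent records of $w$ are indistinguishable from $T$ records in which all inputs and outputs are independent and uniform.*

The nearest result is the hardness of middle-product LWE [15]. There the known factor of the convolution is the shorter one, and the output is no longer than that factor. In (3) the unknown factor is the shorter one, and the output has almost the square of its length. Our application needs this superlinear length.

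Several ingredients of the proof are borrowed. Replacing the inputs by pseudorandom ones which reveal little about the secret is the method of [8]. Correlated noise is handled as in [2, 12], and the digit packing (2) follows [2]. The passage from a ring to a larger one appears in [7]. The ingredients we believe to be new are the superposition of Ring-LWE instances of many different periods, which gives the length $\ell$, and the argument that deals with overlapping windows one output at a time.

## 3 Main result

Fix $L,\sigma>0$. We use two families of functions.

**Definition 2** *For $w\in\mathcal W$ let*

$$f_w(x)=L\,G(x)\cos\Big(\frac{2\pi m}{\sigma}\sum_{j=1}^m w_jx_j\Big),$$

*where the order $d$ and the envelope $G$ are chosen in one of two ways.*

*(a) $\kappa=1$, $d=3m$, and*

$$G(x)=\Big(1-\frac{|x_{m+1}+\dots+x_{3m}|}{\sigma\lambda\sqrt{2m}}\Big)_+,\qquad \lambda=\ln^{1/4}m .$$

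*(b) $\kappa$ is arbitrary, $d=m$, and $G\equiv1$.*

The *reference process* is the stationary solution of

$$y_t=L\,G(Y_{t-1})\cos(2\pi U_t)+e_t, \tag{4}$$

where the $U_t$ are uniform on $\mathbf T$ and independent of each other and of the noise. It is a martingale difference sequence. In case (b) it is i.i.d.

Each observation plays two roles in the construction. Its fine digits $my_t/\sigma \bmod 1$ are randomized by the noise, and serve as an input of the filter (3). Its coarse value reports an output of the filter. In case (a) the envelope is usually close to one, but occasionally it vanishes for $m$ consecutive steps, which allows a new record to begin. Because records are much longer than $m$, these interruptions can be rare enough to cost nothing in the limit.

**Theorem 2** *Suppose that Assumption 1 holds. Let $w$ be uniform on $\mathcal W$, and let $(y_t)$ be the stationary solution of (1) with $f=f_w$. Let $N$ be polynomially bounded in case (a), and let $N\le\frac18d^{\,2-1/(\kappa+1)}$ in case (b).*

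*Then $(y_{-d+1},\dots,y_{N+1})$ is indistinguishable from the same stretch of the reference process. Moreover, every efficient predictor satisfies*

$$E\big(\widehat f_N-f_w(Y_N)\big)^2\ \ge\ Ef_w(Y_N)^2-\varepsilon_n\ =\ \frac{L^2}2-o(1), \tag{5}$$

*with $\varepsilon_n$ negligible.*

**Corollary 1** *Suppose that Assumption 1 holds. Fix $L,\sigma,\nu>0$ and $a\ge1$, and let $d\le N\le d^a$. Then every predictor computable in time polynomial in $N$ and $d$ satisfies*

$$\liminf_{d\to\infty}\ \sup_{f\in\mathcal F_N^d(L,\nu)}E\big(\widehat f_N-f(Y_N)\big)^2\ \ge\ \frac{L^2}{2}.$$

**Comments:**

1. The zero predictor has risk at most $L^2$ on the whole class. The corollary therefore determines the polynomial-time minimax risk within a factor of two. On the two families, (5) says that no efficient method improves on the zero predictor by more than a negligible amount.
2. The ratio $L/\sigma$ is arbitrary, so the past may determine any fixed proportion, short of all, of the variance of $y_{N+1}$. Case (a) and the corollary use Assumption 1 only for $C=16$.
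3. For the single cosine of case (b) we reach $N=d^{2-\varepsilon}$ for every $\varepsilon>0$. We do not know whether the envelope can be dropped for larger $N$, or whether unstructured LWE can replace Assumption 1.

### 3.1 Upper bound

The constant in the risk bound of [11] is exponential in $d$, owing to the forgetting factor of the chain. One might therefore suspect that (5) reflects slow mixing or a lack of data. The next result excludes both explanations. It does not use Assumption 1.

**Theorem 3** *In both cases of Definition 2 the following hold uniformly in $w\in\mathcal W$.*

*(i) For any two initial states, the laws of $Y_{2d}$ are at total variation distance at most $1-d^{-o(1)}$.*

*(ii) There is a constant $C$ such that, for polynomially bounded $N\ge Cd\ln d$, the least squares estimate*

$$\widehat w\in\arg\min_{v\in\mathcal W}\sum_{t=1}^N\big(y_t-f_v(Y_{t-1})\big)^2$$

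*equals $w$ with probability tending to one. In particular, the risk of $f_{\widehat w}(Y_N)$ tends to zero.*

**Comment.** If P = NP, then $\widehat w$ can be computed efficiently. Some complexity assumption is therefore needed in Theorem 2.

## 4 Proofs

Throughout, $n$ is large enough. Unspecified constants, written $C$ or $c_0$, may depend on $L/\sigma$ and $k$.

### 4.1 Proof of Theorem 1

Put $\alpha=m^{-8}$ and $\tau=m^{-4}$. Thus $\alpha$ is the noise level in Assumption 1. An *array* is a family $x_{c,t}\in\mathbf T$ with $1\le c\le k$ and $0\le t<\ell$. For $s$ as in (2), define the integer matrix $S$ by

$$(Sx)_t=\sum_{c=1}^k\sum_{j=1}^m s_{c,j}\,x_{c,t-j},\qquad m\le t<\ell .$$

We have $\|S\|^2\le km^4$. The matrix $SS^T$ is determined by the $m$ integers $\sum_{c,j}s_{c,j}s_{c,j+i}$, $0\le i<m$. Hence it takes at most $(km^3)^m$ values.

**Step 1.** We construct long pseudorandom arrays from short filters.

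Let $h_1,\dots,h_k$ be independent uniform polynomials over $\mathbf Z_q$ of degree less than $m$. Write $(h*r)_t=\sum_jh_jr_{t-j}$. Call a two-sided sequence *$M$-antiperiodic* if $r_{t+M}=-r_t$. Over $\mathbf Z_q$, such sequences correspond to elements of $\mathbf Z_q[X]/(X^M+1)$, and convolution with $h$ corresponds to multiplication by $h$.

For each $p=1,\dots,P$, independently:

- draw $r_p$ uniformly from $\mathcal R_q$, and let $r^{(p)}$ be the $np$-antiperiodic sequence corresponding to $r_p(X^p)$;
- for each $c$, draw an $np$-antiperiodic sequence $\epsilon_c^{(p)}$ whose entries at times $0,\dots,np-1$ are independent $\mathcal N(0,\alpha^2)$.

Put $r=\sum_pr^{(p)}$ and $\epsilon_c=\sum_p\epsilon^{(p)}_c$. The array $\big((h_c*r)_t/q\big)$ will be called a *codeword*. Its noisy version is

$$v_{c,t}=(h_c*r)_t/q+\epsilon_{c,t}\bmod 1,\qquad 0\le t<\ell. \tag{6}$$

The covariance $\Sigma_0$ of the noise in (6) is known. It is block diagonal in $c$, and each block has trace $\ell P\alpha^2$. Therefore $\|\Sigma_0\|\le m^{-13}$.

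We claim that $T$ arrays (6), with common $h$ and independent $(r,\epsilon)$, are indistinguishable from independent uniform arrays.

Consider the $p$-th summand of one array. Modulo $X^{np}+1$, write

$$h_c=\sum_{i=0}^{p-1}X^ia_{c,i}(X^p).$$

Since $np\le m$, the $a_{c,i}$ are independent and uniform on $\mathcal R_q$. Also

$$h_c\,r_p(X^p)=\sum_{i=0}^{p-1}X^i\,(a_{c,i}r_p)(X^p).$$

So the first $np$ entries of the sequences $h_c*r^{(p)}/q+\epsilon_c^{(p)}$ are a rearrangement of $kp$ Ring-LWE samples with secret $r_p$.

Conversely, given the $a_{c,i}$, we can sample each $h_c$ from its conditional law by adding a uniform multiple of $X^{np}+1$ of degree less than $m$. We can then generate all other summands of all arrays. By Assumption 1, the $TP$ summands may thus be replaced one at a time by independent uniform antiperiodic sequences with values in $\mathbf T^k$.

It remains to check that the sum of these uniform sequences is uniform on $0\le t<\ell$. It suffices to consider one $c$. A character $z\in\mathbf Z^\ell$ is trivial on the $np$-antiperiodic sequences exactly when $X^{np}+1$ divides $z(X)=\sum_tz_tX^t$.

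Suppose this holds for every $p\le P$. Then $z$ vanishes at every complex number whose $n$-th power is a primitive $2p$-th root of unity for some $p\le P$. With $\varphi$ denoting Euler's function, the number of such points is

$$n\sum_{p\le P}\varphi(2p)\ge n\sum_{p\le P}\varphi(p)\ge \frac{nP^2}4=\ell,$$

because $\sum_{p\le P}\varphi(p)\sim3P^2/\pi^2$. As $\deg z<\ell$, we get $z=0$. All nontrivial Fourier coefficients of the sum therefore vanish, and the claim follows.

**Step 2.** Given $T$ arrays, consider the following experiment. Draw $s$ uniformly, once. For each array $\bar x$, return

$$(x,b)=(\bar x+\delta,\ S\bar x+\zeta)\bmod 1, \tag{7}$$

where, given $s$, the noises are independent with

$$\delta\sim\mathcal N(0,\tau^2I),\qquad \zeta\sim\mathcal N(0,\Sigma_s),\qquad \Sigma_s=\beta^2I-2\tau^2SS^T\succeq\tfrac12\beta^2I .$$

Let $\mathcal E$ be the result when the arrays are independent and uniform.

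For $i\le T$ and $m\le t<\ell$, let $\mathcal E_{i,t}$ be the result for the following arrays. Take $T$ codewords with common $h$. In the $i$-th of them, add independent uniform variables $\chi=(\chi_{c,j})$ at the positions $(c,t-j)$, $1\le c\le k$, $1\le j\le m$.

We show that $\mathcal E$ and $\mathcal E_{i,t}$ are indistinguishable. Suppose we are given arrays $v$ which are either uniform or of the form (6). Add $\chi$ at the stated positions and draw $s$. For each array, return $(v,Sv)$ plus an independent centered Gaussian vector with covariance

$$\begin{pmatrix}\tau^2I&0\\0&\Sigma_s\end{pmatrix}-\begin{pmatrix}I\\S\end{pmatrix}\Sigma_0\begin{pmatrix}I\\S\end{pmatrix}^{T}.$$

This matrix is positive semidefinite, since $(1+km^4)m^{-13}\le\tau^2\le\beta^2/2$.

For arrays (6), the total noise has exactly the law required in (7), and we obtain $\mathcal E_{i,t}$. A uniform array has the law of a uniform array plus an independent $\epsilon$, so in the other case we obtain $\mathcal E$. The assertion now follows from Step 1.

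**Step 3.** We prove that $\mathcal E$ is indistinguishable from uniform.

Its arrays $x$ are independent and uniform. Order the outputs by array and then by time, and replace them by independent uniform variables, starting from the last. It suffices to show that a single replacement cannot be detected. Say it concerns the output at time $t$ of array $i$, all later outputs having already been replaced.

By Step 2 we may work in $\mathcal E_{i,t}$. We show that there the replacement is negligible even in total variation.

Let $I=\{t':\max(m,t-m+1)\le t'\le t\}$, and let $b_I$ be the corresponding outputs of array $i$. The outputs which precede $b_I$ do not involve $\chi$. They are entries of

$$g*r/q+\zeta,\qquad\text{where } g=\sum_{c}s_c*h_c \bmod q$$

and $r$ is the sequence of the array concerned. The filter $g$ takes at most $q^{2m}$ values.

Write $\zeta=\zeta_0+\frac\beta2\xi$. Here $\xi$ is standard normal, and $\zeta_0$ is $(\Sigma_s-\beta^2I/4)^{1/2}$ times an independent standard normal vector. Let $\mathcal A$ be the $\sigma$-field generated by:

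- $h$, $g$ and $SS^T$;
- all the $r$, $\delta$ and $\zeta_0$;
- the entries of $\xi$ for the outputs preceding $b_I$;
- the uniform replacements already made.

Everything shown to the test, except $b_I$, is determined by $\mathcal A$ and $\chi$. Given $\mathcal A$ and $\chi$, the secret $s$ is uniform on the set $\mathcal S$ of secrets with the given values of $g$ and $SS^T$. This set is $\mathcal A$-measurable, and $\chi$ is independent of $\mathcal A$. Counting the possible values of $(g,SS^T)$ for each $h$ gives

$$E\,|\mathcal S|^{-1}\le q^{2m}(km^3)^m\,m^{-km}. \tag{8}$$

Let $\pi_I$ be the density of $b_I$ given $\mathcal A$ and $\chi$. Its Fourier coefficients are

$$\widehat\pi_I(z)=e^{-\pi^2\beta^2|z|^2/2}\,\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\exp\big(-2\pi\mathrm i\,\langle z,(S\bar x+\zeta_0)_I\rangle\big),\qquad z\in\mathbf Z^I .$$

Replacing $b_t$ by a uniform variable deletes exactly the coefficients with $z_t\ne0$.

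Fix such a $z$, and let $s\ne s'$. Let $j$ be the smallest lag at which they differ, say $s_{c,j}\ne s'_{c,j}$. Outputs before time $t$ can involve $\bar x_{c,t-j}$ only through lags smaller than $j$. Hence the coefficient of $\chi_{c,j}$ in $\langle z,((S-S')\bar x)_I\rangle$ is the nonzero integer $z_t(s_{c,j}-s'_{c,j})$.

Averaging over $\chi$ therefore removes all cross terms from $|\widehat\pi_I(z)|^2$, and

$$E\big(|\widehat\pi_I(z)|^2\,\big|\,\mathcal A\big)=e^{-\pi^2\beta^2|z|^2}\,|\mathcal S|^{-1}.$$

We have $\sum_{z\in\mathbf Z}e^{-\pi^2\beta^2z^2}\le 1+m/\sqrt\pi\le m$. By Parseval's identity and (8), the expected squared $L_2$-distance between the two conditional densities is at most

$$\big(kq^2m^{4-k}\big)^m\le(k/m^2)^m .$$

The $L_1$-distance on the torus is at most the $L_2$-distance, so the replacement is negligible.

**Step 4.** We pack the $k$ input sequences into one.

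Let $\iota(u)=(u,Bu,\dots,B^{k-1}u)\in\mathbf T^k$. Take $u$ uniform on $\mathbf T$, an independent $\delta'\sim\mathcal N(0,\tau^2I_k)$, and put $x=\iota(u)+\delta'$.

A nonzero $z\in\mathbf Z^k$ with $\sum_cz_cB^{c-1}=0$ has $|z|\ge B$, since its first nonzero entry is divisible by $B$. So the density of $x$ differs from one by at most

$$\sum_{|z|\ge B}e^{-2\pi^2\tau^2|z|^2}\le\tau^{-k}e^{-\pi^2m^2}. \tag{9}$$

Let $\Pi$ be the conditional law of $u$ given $x$. It can be sampled efficiently by rejection from the uniform law, because the density of $\delta'\bmod1$ is at most $\tau^{-k}$, which is polynomial in $n$.

Now take a record (3) and form $x_t=\iota(u_t)+\delta'_t$ at each time. Realize the noise of the record as

$$\beta\xi=S\delta'+\zeta_1,\qquad \zeta_1\sim\mathcal N(0,\beta^2I-\tau^2SS^T),$$

where $(s,\zeta_1)$ is independent of $(u,\delta')$. By (2), the outputs are $b=Sx+\zeta_1$. By (9), up to negligible total variation, the record is obtained from $(x,Sx+\zeta_1)$, with $x$ uniform, by applying $\Pi$ to each $x_t$.

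On the other hand, in $\mathcal E$ we have $b=Sx+(\zeta-S\delta)$. There $x$ is uniform and independent of $(s,\delta,\zeta)$, and, given $s$, the vector $\zeta-S\delta$ has the law of $\zeta_1$.

Thus, up to negligible errors, $\Pi$ maps $\mathcal E$ to $T$ records of $w$ and maps uniform data to uniform records. The theorem follows from Step 3. ∎

### 4.2 Proof of Theorem 2 and Corollary 1

In Steps 1–5 we divide the observations by $\sigma$, so that $\sigma=1$. Write

$$G_t=G(Y_{t-1}),\qquad u_t=my_t\bmod1,\qquad \phi_t=\sum_{j=1}^mw_ju_{t-j}\bmod 1,$$

so that $f_w(Y_{t-1})=LG_t\cos2\pi\phi_t$. Let $(\mathcal F_t)$ be the natural filtration. Steps 1 and 2 hold for every $w$ and do not use Assumption 1.

**Step 1.** Start the process from any state, and allow the noise to have a constant mean $\mu$.

For $t\ge2$, given $\mathcal F_{t-2}$, the variable $y_{t-1}$ is normal with variance one. Since $w_1\ge1$,

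$$\big|E\big(e^{2\pi\mathrm i j\phi_t}\,\big|\,\mathcal F_{t-2}\big)\big|\le e^{-m^2},\qquad j=1,2. \tag{10}$$

Also, $G_t$ is $\mathcal F_{t-2}$-measurable. Hence, for $t\ge2$, the variable $f_w(Y_{t-1})$ is a bounded martingale difference with respect to $(\mathcal F_{t-1})$, plus a term of size at most $Le^{-m^2}$. Doob's inequality, applied to these differences and to the noise, gives

$$E\max_{j\le6m}\Big(\sum_{t=1}^j(y_t-\mu)\Big)^2\le Cm . \tag{11}$$

The same bound holds for the recursion (4), directly from Doob's inequality.

Take $\mu=0$ and the stationary process. Then (11), and (10) with $j=2$, yield

$$E(1-G_t)\le\frac C\lambda,\qquad Ef_w(Y_{t-1})^2=\frac{L^2}2EG_t^2+O(e^{-m^2})\to\frac{L^2}2 . \tag{12}$$

**Step 2.** We show that the process forgets its past and, in case (a), that the envelope vanishes often enough.

Consider case (a), for either recursion (1) or (4). Let $\mathbf P_x$ be the law started at $x$. Let $\widetilde{\mathbf P}_x$ be the law under which $e_1,\dots,e_{6m}$ have mean $\mu=2\lambda/\sqrt{2m}$. The likelihood ratio has second moment $e^{6m\mu^2}=e^{12\lambda^2}$ under $\mathbf P_x$. By the Cauchy–Schwarz inequality, every event $A$ satisfies

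$$\mathbf P_x(A)\ge e^{-12\lambda^2}\,\widetilde{\mathbf P}_x(A)^2 .$$

Let $\mathcal C$ be the event that $G_t=0$ for all $3m<t\le6m$. Each sum defining these $G_t$ equals $2\lambda\sqrt{2m}$ plus a difference of two of the partial sums in (11). Hence

$$\widetilde{\mathbf P}_x(\mathcal C)\ge1-C/\lambda^2\ge3/4 .$$

On $\mathcal C$ we have $Y_{6m}=(e_{6m},\dots,e_{3m+1})^T$. The law $\gamma$ of the latter vector under $\widetilde{\mathbf P}_x$ does not depend on $x$. Consequently, for every set $D$ with $\gamma(D)\ge1/2$,

$$\mathbf P_x\big(\mathcal C\cap\{Y_{6m}\in D\}\big)\ge\rho_0:=\tfrac1{16}e^{-12\lambda^2}=m^{-o(1)}. \tag{13}$$

In particular, $\mathbf P_x(\mathcal C)\ge\rho_0$. For any $D$, the bound (13) applies to $D$ or to its complement, so

$$\mathbf P_x(Y_{2d}\in D)-\mathbf P_{x'}(Y_{2d}\in D)\le1-\rho_0 . \tag{14}$$

By iteration, the state after $m^2$ steps is negligibly far from stationary.

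In both cases, the conditional density of $u_t$ given the past is $1+O(e^{-m^2})$. In case (b), the law of $Y_{2m}$ given $\mathcal F_m$ depends only on $u_1,\dots,u_m$. So the left side of (14) is then negligible, and $2m$ steps suffice.

**Step 3.** We convert one input and one output of the filter into one observation.

Fix an integer $J\ge1$. We construct an efficient randomized map $\mathcal K(A,b,u)$, defined for $|A|\le L$ and $b,u\in\mathbf T$, whose value $y$ has two properties:

- $my=u\bmod1$;
- for every $\phi$, if $b=\phi+\beta\xi$ and $u$ is uniform and independent of $\xi$, then the law of $y$ is within $O(m^{-2J})$ of $\mathcal N(A\cos2\pi\phi,1)$ in total variation.

The noise in the phase is removed by a signed kernel followed by rejection sampling, a device used in [13]. Let

$$p(\eta\mid\phi)=\pi^{-1/2}e^{-(\eta-A\cos2\pi\phi)^2},\qquad K_v=\sum_{j=0}^{J-1}\frac{(-v)^j}{j!}\,\partial_\phi^{2j}p .$$

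Note that $|\partial^j_\phi p|\le C_j(1+|\eta|)^jp$. Let $H_v$ denote convolution in $\phi$ with $\mathcal N(0,2v)$. The heat equation gives

$$\frac{d}{dv}H_vK_v=\frac{(-v)^{J-1}}{(J-1)!}\,H_v\partial_\phi^{2J}p .$$

Integrating up to $v=\beta^2/2$, we obtain, uniformly in $\phi$,

$$\int\big|EK_v(\eta\mid\phi+\beta\xi)-p(\eta\mid\phi)\big|\,d\eta=O(m^{-2J}).$$

The function $K_v(\cdot\mid b)$ integrates to one. It lies between $0$ and $2p(\cdot\mid b)$ for $|\eta|\le\ln m$, and its absolute integral outside this interval is negligible. Rejection sampling from $p(\cdot\mid b)$, with at most $m$ trials, therefore produces $\eta$ with density $K_v(\cdot\mid b)$ up to a negligible error. Unconditionally, $\eta$ is within $O(m^{-2J})$ of $\mathcal N(A\cos2\pi\phi,1/2)$.

Next draw $y$ from $(u+\mathbf Z)/m$ with probabilities proportional to $e^{-(y-\eta)^2}$. For uniform $u$, the density of $y$ given $\eta$ is

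$$\frac{m\,e^{-(y-\eta)^2}}{\sum_{j\in\mathbf Z}e^{-(y+j/m-\eta)^2}}=\pi^{-1/2}e^{-(y-\eta)^2}\big(1+O(e^{-m^2})\big),$$

by Poisson summation. This proves both properties. When $A=0$, the map does not use $b$.

**Step 4.** We simulate the trajectory.

Let $N'$ be $N+1$ plus the burn-in time of Step 2. We are given $N'+1$ records, which either come from $w$ or are uniform.

Draw the initial values $y_t$, $t\le-m$, independently from $\mathcal N(0,1)$. Produce $y_{-m+1},\dots,y_0$ by applying $\mathcal K$ with $A=0$ to the first $m$ inputs of the first record.

Then proceed by blocks of $m$ consecutive times. Since $G$ involves only lags greater than $m$, all the values $G_t$ in a block are known when the block begins. Call the block *closed* if they all vanish.

- In a closed block, open a new record and apply $\mathcal K$ with $A=0$ to its first $m$ inputs.
- In any other block, read the next $m$ pairs $(u,b)$ of the current record, and set $y_t=\mathcal K(LG_t,b,u)$. If the record is exhausted, stop and report failure.

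Whenever an output is read at time $t$, the preceding $m$ inputs of its record are $my_{t-1},\dots,my_{t-m}$ modulo one. Suppose the records come from $w$, and condition on $w$ and on everything used so far. Then $b=\phi_t+\beta\xi$ with a fresh $\xi$, and $u$ is a fresh uniform variable. By Step 3, each transition is within $O(m^{-2J})$ of that of (1).

If the records are uniform, we may write $b=U_t+\beta\xi$ with a fresh uniform $U_t$. Each transition is then within $O(m^{-2J})$ of that of (4).

In either situation we can couple the simulation with the exact recursion, started from independent normal values. They agree until a failure, except with probability $O((N'+m)m^{-2J})$.

In case (b) no failure occurs, because $N\le\ell/2$ and $\ell/m\to\infty$. In case (a), a failure requires $\ell/m=\sqrt m/4$ consecutive blocks of which none is closed. By (13), each group of six blocks contains a closed one with conditional probability at least $\rho_0$. So the exact recursion has such a run with probability at most

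$$N'(1-\rho_0)^{\lfloor\sqrt m/24\rfloor},$$

which is negligible.

After we discard the burn-in, both processes are negligibly far from stationary. By Theorem 1, any efficient test separates them with advantage at most $O((N'+m)m^{-2J})$ plus a negligible term. Since $J$ is arbitrary, the first assertion of the theorem follows.

**Step 5.** We may assume $|\widehat f_N|\le L$, since truncation can only reduce the risk. As $e_{N+1}$ is centered and independent of the past,

$$E\big(\widehat f_N-f_w(Y_N)\big)^2\ge Ef_w(Y_N)^2-2E\big(\widehat f_N\,y_{N+1}\big).$$

For the reference process, $E(\widehat f_Ny_{N+1})=0$.

Let $V$ be $\widehat f_Ny_{N+1}$ truncated to $[-Lm,Lm]$. Under either process, the truncation changes the expectation negligibly. The test which accepts with probability $\frac12+V/(2Lm)$ is efficient. By Step 4, $E(\widehat f_Ny_{N+1})$ is therefore negligible for the process (1). Together with (12), this proves (5).

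**Step 6.** To prove the corollary, we check that the functions of case (a) belong to the class. We return to a general $\sigma$.

The function $(1-|z|)_+$ is the Fourier transform of the probability density $(1-\cos\theta)/(\pi\theta^2)$. This density has mass at most $4/(\pi\rho)$ on $|\theta|>\rho$. Hence $f_w$ is the Fourier transform of a positive measure of mass $L$, carried by the points $\pm\omega+\theta\omega'$, where

$$|\omega|=\frac{2\pi m|w|}\sigma=O(m^{5k-2}),\qquad |\omega'|=\frac1{\sigma\lambda}.$$

Treating $\rho\le2|\omega|$ and $\rho>2|\omega|$ separately, we see that its mass outside the ball of radius $\rho$ is at most

$$\frac{L\,(2|\omega|+3|\omega'|)}\rho\le\frac{m^{5k}}\rho .$$

Given $d$, let $n$ be the largest power of two for which $m=n^2$ satisfies $3m\le d$ and $m^{5k}\le d^\nu$. Regard $f_w$ as a function of $d$ variables which ignores the last $d-3m$ of them. Then $f_w\in\mathcal F_N^d(L,\nu)$.

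Both $d$ and $N$ are polynomially bounded in $n$. So the predictor is efficient, and it sees a stationary stretch of polynomial length. If the corollary failed along a sequence of orders $d$, we could keep one $d$ for each $n$ that occurs and obtain a contradiction with (5). ∎

### 4.3 Proof of Theorem 3

Assertion (i) was proved in Step 2 of Section 4.2. For (ii) we keep the notation of that section, with $\sigma=1$. For $v\in\mathcal W$, put

$$\Delta_t(v)=f_v(Y_{t-1})-f_w(Y_{t-1}),\qquad V(v)=\sum_{t=1}^N\Delta_t(v)^2 .$$

**Step 1.** We show that, with probability tending to one, $V(v)\ge c_0N$ for all $v\ne w$. We have

$$|\Delta_t(v)|=2LG_t\,\big|\sin\pi((v+w)*u)_t\big|\,\big|\sin\pi((v-w)*u)_t\big|,$$

and both $v+w$ and $v-w$ are nonzero integer vectors.

Up to negligible total variation, the $u_t$ are independent and uniform. For such inputs, the outputs of any nonzero integer filter are also independent and uniform. Indeed, if $j$ is the first lag with a nonzero coefficient, the output at time $t$ involves $u_{t-j}$, and no earlier output does.

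For uniform $U$, the event $|\sin\pi U|<1/10$ has probability less than $1/10$. By Hoeffding's inequality and a union bound, except with probability $2m^{km}e^{-N/50}+o(1)$, each of the sines above is below $1/10$ at no more than $N/5$ times.

By (12) and Markov's inequality, with probability tending to one, $G_t<1/2$ at no more than $N/5$ times. At least $2N/5$ times remain, and at each of them $|\Delta_t(v)|\ge L/100$. This proves the claim when $N\ge Cd\ln d$.

**Step 2.** If $\widehat w=v$, then $\sum_te_t\Delta_t(v)\ge V(v)/2$. Since $\Delta_t(v)$ is predictable,

$$E\exp\Big(\frac12\sum_{t=1}^Ne_t\Delta_t(v)-\frac18V(v)\Big)=1 .$$

Hence the event $\{\widehat w=v,\ V(v)\ge c_0N\}$ has probability at most $e^{-c_0N/8}$. Summing over $v$ and using Step 1, we get

$$\Pr(\widehat w\ne w)\le m^{km}e^{-c_0N/8}+o(1),$$

which tends to zero when $C$ is large enough. The risk of $f_{\widehat w}(Y_N)$ is at most $4L^2\Pr(\widehat w\ne w)$. ∎
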